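# Convex Hulls and the Existence of Estimates for Feature Based Grammars

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A feature based grammar is usually made probabilistic by putting a Gibbs distribution on its parse trees. Since parsed text is scarce, one would like to fit such a distribution to sentences alone. A first question about any fitting procedure is whether the function it maximizes has a maximum.

For fully observed data on a finite space, convex geometry gives the answer. The maximum-likelihood estimate exists if and only if the average of the observed features lies in the relative interior of the convex hull of all feature vectors (Barndorff-Nielsen [1]). This criterion has been turned into practical algorithms (Eriksson et al. [5], Fienberg and Rinaldo [6]). Chi [4] proposed a maximum-likelihood (ML) type estimate for grammars, in which the partition function runs only over the parses of the observed sentences. His Proposition 16 is the corresponding criterion when the trees are observed.

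When only the sentences are observed, Chi attaches to each sentence the convex hull of the feature vectors of its parses. His Proposition 17 says that the estimate exists if no plane supports all these hulls from the same side. This condition is only sufficient, and we know of no later improvement of it. The criteria in [1], [5] and [6] do not apply, because the log-likelihood is no longer concave.

This article asks how far Proposition 17 can be improved. As in [4], the features are real valued and the number of parses of a sentence is finite but otherwise unrestricted. The problem is set up in §2. In §3 we give a weaker sufficient condition, which is topological and holds for almost every translation of the hulls. We prove that it is the best possible condition among those which, like Chi's, are unchanged when one polytope is added to all the hulls. In §4 we show that, without this restriction, no effective condition is best possible. **For five sentences and eleven features, it is undecidable whether given rational hulls guarantee that the estimate exists.**

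The source of the undecidability is the theorem of Čadek et al. [3] on extending maps into the 2-sphere. Franek and Krčál [8] used that theorem to show that one cannot decide whether a zero of a piecewise linear map on a given complex survives all continuous perturbations of a given size. We borrow their link between zeros and extensions. Here, however, the domain is always a Euclidean space, and only exponential sums with positive coefficients and prescribed hulls are allowed. The complex must therefore be built into the hulls. Topological degree was used earlier by Bihan et al. [2] to find positive solutions of sparse polynomial systems.

## 2 Gibbs Distributions and the Hulls of Sentences

Let $Y(\omega)$ be the yield of a parse tree $\omega$ and $f(\omega)\in\mathbf R^N$ its feature vector. Suppose the distinct sentences in a corpus are $y_0,\dots,y_d$, where $d\ge1$, with relative frequencies $\nu_0,\dots,\nu_d>0$. Put

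$$Z_j(\lambda)=\sum_{Y(\omega)=y_j}e^{\lambda\cdot f(\omega)},\qquad Q_j(\lambda)=\frac{Z_j(\lambda)}{\sum_i Z_i(\lambda)},\qquad L(\lambda)=\sum_{j=0}^d\nu_j\log Q_j(\lambda).\tag{2.1}$$

The ML type estimate is a maximizer of $L$ over $\mathbf R^N$ ([4], §6.3, Case Two). If the language has no other sentences, $L$ is the ordinary log-likelihood of a log-linear model with hidden variables.

The *hull* of $y_j$ is the polytope $C_j=\operatorname{conv}\{f(\omega):Y(\omega)=y_j\}$. Conversely, a *realization* of polytopes $(C_0,\dots,C_d)$ consists of $d+1$ finite lists of points, with repetitions allowed, whose convex hulls are the $C_j$. We identify it with the sums $Z_j$, which have positive integer coefficients. Every realization comes from a grammar, with rules $S\to A_\omega$ and $A_\omega\to y_j$ for each entry $\omega$ of the $j$th list.

The hulls do not always determine whether $L$ has a maximum. Let $N=d=1$, $\nu=(1/2,1/2)$ and $Z_0=1+e^\lambda$. There is a maximum if $Z_1=1+e^\lambda$, and none if $Z_1=1+2e^\lambda$, although all the hulls are $[0,1]$. The most that a sufficient condition on the hulls can do is to identify the tuples for which there is always a maximum.

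Call $(C_0,\dots,C_d)$ *safe* if $L$ attains its maximum for every realization and every positive probability vector $\nu$. Call it *saturated* if the equation $Q(\lambda)=\nu$ has a solution for every realization and every such $\nu$. A saturated tuple is safe, because

$$L(\lambda)\le\sum_j\nu_j\log\nu_j,\quad\text{with equality if and only if }Q(\lambda)=\nu.\tag{2.2}$$

In all our counterexamples $\nu$ can be taken rational, so that it comes from a corpus.

Let $E_d$ be the quotient of $\mathbf R^{d+1}$ by the constant vectors. Write $[x]$ for the class of $x$, and use the norm $\|[x]\|=\max_jx_j-\min_jx_j$. Define

$$h_j(\lambda)=\max_{x\in C_j}\lambda\cdot x,\qquad H(\lambda)=[(h_j(\lambda))_j],\qquad F(\lambda)=[(\log Z_j(\lambda))_j].$$

If each sentence has at most $e^\beta$ parses, then

$$h_j\le\log Z_j\le h_j+\beta,\qquad \|F-H\|\le\beta.\tag{2.3}$$

Moreover, $Q(\lambda)=\nu$ if and only if $F(\lambda)=[\log\nu]$. Chi's condition is that $H(u)\neq0$ for all $u\ne0$.

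We write $\Delta^d$ for the simplex of probability vectors on $\{0,\dots,d\}$. For a finite set $V$, the simplex of probability vectors on $V$ is $\Delta(V)$, and its vertices are $\delta_v$. A continuous map is *essential* if it is not homotopic to a constant. A map with empty domain is not essential.

We will use Borsuk's homotopy extension theorem in the following form. Consider maps from a closed subset of a compact metric space into a sphere or a punctured simplex. If one such map extends to the whole space, then so does every map homotopic to it.

## 3 A Topological Condition for ML Type Estimation

Let $U=\{u\in\mathbf R^N:H(u)\ne0\}$. Consider the condition

$$U=\mathbf R^N\setminus\{0\},\quad\text{or}\quad H:U\to E_d\setminus\{0\}\text{ is essential}.\tag{3.1}$$

The first alternative is Chi's condition.

**Proposition 1.** If (3.1) holds, then $(C_0,\dots,C_d)$ is safe. If the second alternative holds, it is saturated.

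*Proof.* Under the first alternative, homogeneity and (2.3) give $\|F(\lambda)\|\to\infty$ as $|\lambda|\to\infty$. Then $\min_jQ_j\to0$ and $L\to-\infty$, so $L$ has a maximum. This is Chi's result.

Now suppose that $F-[\log\nu]$ has no zero, for some realization and some $\nu$. For $T>0$, the map

$$u\longmapsto F\big(Tu/\|H(u)\|\big)-[\log\nu]$$

from $U$ to $E_d\setminus\{0\}$ factors through $\mathbf R^N$, so it is homotopic to a constant. Its distance from $TH(u)/\|H(u)\|$ is at most $\beta+\|[\log\nu]\|$. When $T$ exceeds this number, the segment between the two maps avoids $0$. Hence $H$ is not essential. □

Chi's condition can fail on an open set of configurations. For example, two disjoint triangles in the plane always have a common outer tangent. Condition (3.1) fails only in degenerate positions.

**Corollary 1.** For any polytopes $C_0,\dots,C_d$, the translates $(C_0+t_0,\dots,C_d+t_d)$ satisfy (3.1), and are therefore safe, for all $(t_0,\dots,t_d)$ outside a proper algebraic subset of $\mathbf R^{N(d+1)}$.

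*Proof.* Partition $\mathbf R^N$ into finitely many relatively open polyhedral cones $\sigma$, on each of which all the $h_j$ are linear. Translation adds to $H$ the map $u\mapsto[(t_j\cdot u)_j]$, which can be any linear map from $\mathbf R^N$ to $E_d$. So, outside a proper algebraic set, the linear extension of the new $H$ from $\sigma$ to its span has rank $\min(\dim\sigma,d)$, for every $\sigma$.

Suppose that $H(u)=0$ with $0\ne u\in\sigma$. The linear extension is then not injective, so it is onto. Choose a $d$-dimensional subspace $S$ of the span of $\sigma$ on which it is bijective. A small sphere about $u$ in $u+S$ lies in $\sigma$, and $H$ maps it homeomorphically onto an ellipsoid surrounding $0$. Thus $H$ is essential. □

Multiplying all the $Z_j$ by one exponential sum leaves $L$ unchanged. This happens when the same independently parsed phrase is attached to every sentence. The hulls become Minkowski sums $C_j+B$, and $H$ does not change. We next show that (3.1) cannot be improved by any condition which respects this operation.

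We need two classical facts.

* *Mean value parametrization* ([1], Chapter 9). Let $(x_v)_{v\in V}$ be a finite list of points whose convex hull $C$ has interior in $\mathbf R^N$. Define $p(\lambda)\in\Delta(V)$ by $p_v(\lambda)\propto e^{\lambda\cdot x_v}$, and let $R$ be the closure of $p(\mathbf R^N)$. Then $\mu(p)=\sum_vp_vx_v$ is a homeomorphism from $R$ onto $C$, and $\lambda\mapsto\mu(p(\lambda))$ is a homeomorphism from $\mathbf R^N$ onto the interior of $C$.
* *Pólya's theorem* ([9], Theorem 56). If a homogeneous polynomial is strictly positive on $\Delta(V)$, then its product with any sufficiently high power of $\sum_vp_v$ has all its coefficients strictly positive.

**Proposition 2.** If (3.1) fails, there is a polytope $B$ such that $(C_0+B,\dots,C_d+B)$ is not safe.

*Proof.* After adding a cube, we may assume that each $C_j$ has interior. Let $V$ be the disjoint union of the vertex sets $V_j$ of the $C_j$, and let $x_v$ be the position of $v$. Use the notation $C$, $p(\lambda)$, $R$, $\mu$ above. Put $P_j(p)=p(V_j)$. Then $P(p(\lambda))=Q(\lambda)$ for the realization that lists each vertex once. Let $F$ and $\beta$ refer to this realization, and let $o$ be the center of $\Delta^d$.

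We first modify $P$ so that it avoids $o$. Choose $\delta>0$ with $2\delta(d+1)<e^{-\beta}$, and put

$$R_\delta=\{p\in R:\min_jP_j(p)\le\delta\}.$$

Shrink $C$ slightly toward an interior point and use the two homeomorphisms above. By uniform continuity of $\mu^{-1}$, this gives a continuous map $\Lambda:R\to\mathbf R^N$ with

$$|Q_j(\Lambda(p))-P_j(p)|\le\delta\quad\text{for all }p\in R\text{ and all }j.$$

On $R_\delta$ the segment from $P$ to $Q\circ\Lambda$ avoids $o$, since one coordinate stays at most $2\delta$. Also on $R_\delta$,

$$\|F\circ\Lambda\|\ge\log\frac1{2\delta(d+1)}>\beta,$$

so the segment from $F\circ\Lambda$ to $H\circ\Lambda$ avoids $0$. As $H$ is not essential, $F\circ\Lambda$ is homotopic on $R_\delta$ to a constant in $E_d\setminus\{0\}$. Now $Q$ is obtained from $F$ by a homeomorphism of $E_d$ onto the open simplex which sends $0$ to $o$. Hence $P|_{R_\delta}$ is homotopic to a constant in $\Delta^d\setminus\{o\}$.

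By Borsuk's theorem, $P|_{R_\delta}$ extends to a continuous map $g:R\to\Delta^d\setminus\{o\}$. Replace $g$ by $(1-t)g+to$, where $t=\min\{1/2,(\min_jP_j-\delta)_+\}$. The new $g$ still avoids $o$ and equals $P$ on $R_\delta$. Off $R_\delta$, all its coordinates are positive.

Define $c_j=1$ on $R_\delta$ and $c_j=g_j/P_j$ elsewhere on $R$. These functions are positive and continuous, and the products $P_jc_j=g_j$ are nowhere all equal. Extend $\log c_j$ to $\Delta(V)$ by Tietze's theorem, and then approximate $c_j$ uniformly. Since $R$ is compact, we may assume that the $c_j$ are polynomials with rational coefficients, positive on $\Delta(V)$, and that

$$G_j=P_jc_j,\quad j=0,\dots,d,\quad\text{are not all equal at any point of }R.\tag{3.2}$$

We next create an exact fit at infinity. Since (3.1) fails, $H(u)=0$ for some $u\ne0$. The limit $q=\lim_{t\to\infty}p(tu)$ is the uniform distribution on the $v$ that maximize $u\cdot x_v$, so it is rational. It has a zero coordinate because $C$ has interior, so $q\ne p(\lambda)$ for all $\lambda$. Because $H(u)=0$, its support meets every $V_j$. Hence every $G_j(q)>0$, and the polynomials

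$$b_j(p)=c_j(p)\Big(|p-q|^2+\prod_{i\ne j}G_i(p)\Big)$$

are strictly positive on $\Delta(V)$. They satisfy

$$P_jb_j=|p-q|^2\,G_j+\prod_iG_i.\tag{3.3}$$

Homogenize the $b_j$ using $\sum_vp_v$ and apply Pólya's theorem. Up to a common positive factor, they agree on $\Delta(V)$ with forms $\tilde b_j$ of a common degree $m$, all of whose coefficients are positive integers. Then

$$\tilde Z_j(\lambda)=\Big(\sum_{v\in V_j}e^{\lambda\cdot x_v}\Big)\,\tilde b_j\big((e^{\lambda\cdot x_v})_{v\in V}\big)$$

is a realization of $(C_j+mC)_j$. The vector $\tilde Z(\lambda)$ is proportional to (3.3) evaluated at $p(\lambda)$. By (3.2), its coordinates are never all equal. But their ratios tend to $1$ along $\lambda=tu$. For uniform $\nu$, the bound (2.2) is therefore approached and never attained. □

**Corollary 2.** The tuple $(C_0+B,\dots,C_d+B)$ is safe for every polytope $B$ if and only if (3.1) holds. For polytopes with rational vertices, this property is decidable.

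*Proof.* The equivalence follows from Propositions 1 and 2.

To check (3.1), triangulate the boundary of $[-1,1]^N$ so that the set $J(\tau)$ of indices maximizing $h_j$ is constant on each open simplex $\tau$. This set can only grow on passing to a face. The zeros of $H$ thus form a subcomplex, and the first alternative says that it is empty.

The complement of this subcomplex is homotopy equivalent to $U$. It deformation retracts onto the subcomplex $\Sigma$ of the barycentric subdivision spanned by the barycenters of the remaining simplices. Label each such barycenter by an element of its set $J(\tau)$. All labels of a chain $\tau_0\subset\dots\subset\tau_r$ lie in the proper subset $J(\tau_0)$, so we get a simplicial map $\theta:\Sigma\to\partial\Delta^d$.

At an interior point of the simplex of this chain, let $j$ be the label of $\tau_r$ and take $i\notin J(\tau_0)$. Then $h_j>h_i$ and $\theta_j>\theta_i$. Hence the segment from $H$ to $[\theta]$ avoids $0$, and it suffices to decide whether $\theta$ is essential. For $d=1$ this is immediate, and for $d=2$ it is a computation in first cohomology. For $d\ge3$ we use the theorem of Filakovský and Vokřínek [7] that homotopy of simplicial maps from a finite complex to a finite simply connected complex is decidable. □

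## 4 Undecidability of the Best Condition

Corollary 2 leaves room for conditions that use the individual hulls, beyond the differences $h_i-h_j$. To show that none of them can be both effective and complete, we use the following result.

**Theorem** (Čadek et al. [3], Theorem 1.1(a) with $k=2$). No algorithm decides, given finite simplicial complexes $A\subset X$ with $\dim X=4$ and a simplicial map $\varphi$ from $A$ to a fixed triangulated 2-sphere, whether $\varphi$ has a continuous extension to $|X|$.

We make three preparations. By Borsuk's theorem, none of them affects extendability.

1. We take the sphere to be $\partial\Delta^3$. In any triangulated 2-sphere, sending the vertices of one triangle to $0,1,2$ and all others to $3$ gives a homotopy equivalence with $\partial\Delta^3$.
2. We make $A$ *full*, meaning that a simplex of $X$ whose vertices are all in $A$ belongs to $A$. To do so, pass to the barycentric subdivision, and send the barycenter of $\tau\in A$ to $\varphi(v)$ for some $v\in\tau$. The new map is homotopic to $\varphi$.
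3. We add to $X$ an isolated vertex $*$, which is not in $A$.

Identify the vertex set of $X$ with $V=\{1,\dots,M\}$, and regard $|X|$ as a subset of $\Delta(V)$. Let $V'$ be the set of vertices outside $A$, and put $V_j=V'\cup\varphi^{-1}(j)$ for $j=0,1,2,3$. Let $\mathcal N$ be the collection of nonempty subsets of $V$ which are not simplices of $X$. Define

$$x_v=(v,v^2,\dots,v^{10}),\qquad \bar x_\sigma=\frac1{|\sigma|}\sum_{v\in\sigma}x_v.$$

The five hulls in $\mathbf R^{11}$ are

$$\begin{aligned}C_j&=\Big(\tfrac18\operatorname{conv}\{x_v:v\in V_j\}+\tfrac78\operatorname{conv}\{x_v:v\in V\}\Big)\times\{0\},\qquad j=0,1,2,3,\\ C_4&=\operatorname{conv}\{\bar x_\sigma:\sigma\in\mathcal N\}\times[-1,1].\end{aligned}\tag{4.1}$$

They have rational vertices and can be computed from $(X,A,\varphi)$. The first four sentences record $\varphi$. The fifth can be made too probable except near a copy of $X$ at infinity in the parameter space.

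**Proposition 3.** Let $C_0,\dots,C_4$ be given by (4.1).

(1) If $\varphi$ does not extend to $|X|$, the tuple is saturated.

(2) If $\varphi$ extends to $|X|$, there is a realization with rational features for which $L$ has no maximum, for every $\nu$ in a nonempty open subset of $\Delta^4$.

*Proof.* Write $\lambda=(u,s)$ with $u\in\mathbf R^{10}$ and $s\in\mathbf R$. In every realization, $Z_0,\dots,Z_3$ depend only on $u$, and $Z_4(u,s)\to\infty$ as $s\to\infty$.

**Case One: $\varphi$ does not extend.**

A simplex $\tau$ of $X$ has at most five vertices, so the polynomial $-\prod_{v\in\tau}(t-v)^2$ in $t$ has degree at most ten. Its coefficients give $w_\tau\in\mathbf R^{10}$ and $c_\tau\in\mathbf R$ such that

$$w_\tau\cdot x_v-c_\tau=0\quad(v\in\tau),\qquad w_\tau\cdot x_v-c_\tau\le-1\quad(v\notin\tau).\tag{4.2}$$

Assign $(w_\tau,c_\tau)$ to the barycenter of $\tau$, and extend linearly over the barycentric subdivision to continuous functions $w(z)$ and $c(z)$ on $|X|$.

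Each $z\in|X|$ is a convex combination, with positive weights, of the barycenters of a chain $\tau_0\subset\dots\subset\tau_r$. By (4.2), the number $w(z)\cdot x_v-c(z)$ is at most $0$ for all $v$. It equals $0$ for $v\in\tau_0$, and it is at most $-1$ for $v\notin\tau_r$. Thus for $j\le3$,

$$h_j(w(z),0)=c(z)\ \text{ if }V_j\cap\tau_0\ne\emptyset,\qquad h_j(w(z),0)\le c(z)-\tfrac18\ \text{ if }V_j\cap\tau_r=\emptyset.\tag{4.3}$$

Every $\sigma\in\mathcal N$ has a vertex outside $\tau_r$, so

$$h_4(w(z),0)\le c(z)-1/M.\tag{4.4}$$

Fix a realization and a positive $\nu$. Choose $T$ so large that

$$T/8>\beta+\|[\log\nu]\|,\qquad e^{\beta-T/M}<\nu_4.\tag{4.5}$$

Define $\Phi:|X|\to E_3$ by

$$\Phi(z)=\big[\big(\log Z_j(Tw(z))-\log\nu_j\big)_{j\le3}\big].$$

Let $z\in|A|$. Choose $j\in\varphi(\tau_0)$ and $i\notin\varphi(\tau_r)$. The latter is possible because $\varphi$ maps into the boundary of $\Delta^3$. Then $V_j$ meets $\tau_0$ and $V_i$ misses $\tau_r$. By (2.3), (4.3) and (4.5), coordinate $j$ of $\Phi(z)$ exceeds coordinate $i$. Also $\varphi_j(z)>0=\varphi_i(z)$. So on $|A|$ the segment from $\Phi$ to $[\varphi]$ avoids $0$.

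The image of $\partial\Delta^3$ in $E_3$ is the boundary of a tetrahedron surrounding $0$. If $\Phi$ had no zero, radial projection would give a map $|X|\to\partial\Delta^3$ whose restriction to $|A|$ is homotopic to $\varphi$. Then $\varphi$ would extend. Hence there are $z\in|X|$ and $\kappa>0$ such that

$$Z_j(Tw(z))=\kappa\nu_j,\qquad j=0,1,2,3.$$

Some $V_j$ meets $\tau_0$, so (2.3) and (4.3) give $\kappa\ge e^{Tc(z)}$. By (4.4) and (4.5),

$$Z_4(Tw(z),0)\le e^{Tc(z)+\beta-T/M}<\kappa\nu_4.$$

Increase $s$ until $Z_4(Tw(z),s)=\kappa\nu_4$. At this parameter $Q=\nu$, which proves (1).

**Case Two: $\varphi$ extends.**

Let $\psi:|X|\to\partial\Delta^3$ be an extension. As $*$ is isolated, we may assume that $\psi(\delta_*)=(1,0,0,0)$.

*Step 1. Adjusting the extension.* We construct a continuous $g:|X|\to\partial\Delta^3$ such that

$$g(\delta_*)=(1,0,0,0),\qquad g_j(p)=0\ \text{ whenever }p(V_j)\le1/8.\tag{4.6}$$

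Write $p\in|X|$ as $(1-t)p'+tp''$, where $t=p(V')$ and the probability vectors $p'$, $p''$ are supported on $V\setminus V'$ and $V'$, respectively. When $t<1$, fullness gives $p'\in|A|$, and

$$p(V_j)=t+(1-t)\varphi_j(p').$$

For $t\le1/8$, let $g(p)$ be the probability vector proportional to $\big((p(V_j)-1/8)_+\big)_{j\le3}$. This vector is nonzero because $\sum_jp(V_j)\ge1$. It has a zero coordinate because $\varphi(p')$ has one. For $t\ge1/8$, let

$$g(p)=\psi\big((1-t')p'+t'p''\big),\qquad t'=(8t-1)/7.$$

Both formulas give $\varphi(p')$ at $t=1/8$, and $g$ is continuous. Since $p(V_j)\le1/8$ forces $t\le1/8$, it satisfies (4.6).

By Tietze's theorem, each $g_j$ extends to a continuous function from $\Delta(V)$ to $[0,1]$ which vanishes on the whole set $\{p:p(V_j)\le1/8\}$.

*Step 2. Polynomial approximation.* Let $m$ be a multiple of $8$, and let $k=(k_v)_{v\in V}$ range over nonnegative integer vectors with sum $m$. Choose rational numbers $\alpha_j(k)$ within $1/m$ of $g_j(k/m)$, which are positive if $\sum_{v\in V_j}k_v\ge m/8$ and zero otherwise. Then reset $\alpha_j(m\delta_*)=1$ for all four $j$. Put

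$$G_j(p)=\sum_k\alpha_j(k)\binom mk\prod_vp_v^{k_v},\qquad j=0,1,2,3.$$

On the compact set $X'=|X|\setminus\{\delta_*\}$ we have $p_*=0$, so the reset has no effect there. Uniform convergence of Bernstein polynomials gives $G_j\to g_j$ uniformly on $X'$ as $m\to\infty$. On this set $\min_jg_j=0$ and $\max_jg_j\ge1/3$. Thus, for large $m$,

$$\max_{j\le3}G_j>2\min_{j\le3}G_j\tag{4.7}$$

on $X'$, and hence on a neighborhood of $X'$.

By (4.6) and continuity, for large $m$ we also have $\alpha_0(k)>\alpha_j(k)$ for $j=1,2,3$ and all $k=(m-1)\delta_*+\delta_v$ with $v\ne*$. Fix such an $m$. In $G_0-G_j$, the term with $k_*=m$ vanishes. Near $\delta_*$, the terms with $k_*=m-1$ add up to at least a positive multiple of $1-p_*$. The remaining terms are $O((1-p_*)^2)$. Therefore

$$G_0>\max(G_1,G_2,G_3)\tag{4.8}$$

on a punctured neighborhood of $\delta_*$ in $\Delta(V)$.

We have obtained an open neighborhood $O$ of $|X|$ in $\Delta(V)$ such that each point of $O\setminus\{\delta_*\}$ satisfies (4.7) or (4.8).

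*Step 3. The realization.* The continuous function

$$\rho(p)=\sum_{\sigma\in\mathcal N}\ \prod_{v\in\sigma}p_v^{m/|\sigma|}$$

vanishes exactly on $|X|$. By compactness, there is a positive integer $K$ with $K\rho>G_0$ on $\Delta(V)\setminus O$. Put

$$W(u)=\sum_ve^{u\cdot x_v/m},\qquad p_v(u)=e^{u\cdot x_v/m}/W(u),$$

and define

$$\begin{aligned}Z_j(u)&=\sum_k\alpha_j(k)\binom mk\exp\Big(u\cdot\sum_v\frac{k_v}mx_v\Big)=W(u)^mG_j(p(u)),\qquad j\le3,\\ Z_4(u,s)&=K(e^s+e^{-s})\sum_{\sigma\in\mathcal N}e^{u\cdot\bar x_\sigma}=K(e^s+e^{-s})\,W(u)^m\rho(p(u)).\end{aligned}$$

For $j\le3$, each exponent occurring in $Z_j$ is an average of the $x_v$ with weight at least $1/8$ on $V_j$. All the points $(x_v+7x_{v'})/8$ with $v\in V_j$ and $v'\in V$ occur. So the hull of $Z_j$ is exactly $C_j$. The hull of $Z_4$ is $C_4$. After multiplication by a common denominator, which does not change $Q$, these sums form a realization with rational features.

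If $p(u)\notin O$, then $Z_4>2Z_0$. Since $p(u)$ is never $\delta_*$, (4.7) and (4.8) now show that for every $\lambda$,

$$\max_{j\le4}Q_j>2\min_{j\le4}Q_j\qquad\text{or}\qquad Q_0>\max(Q_1,Q_2,Q_3).\tag{4.9}$$

On the other hand, take $u=Tw_{\{*\}}$, with $w_{\{*\}}$ as in (4.2), and let $T\to\infty$. Then $p(u)\to\delta_*$, so $G_j(p(u))\to1$ for $j\le3$ and $\rho(p(u))\to0$. For large $T$, a suitable $s$ gives $Z_4/Z_0$ any prescribed positive value. Hence

$$\text{every vector }(b,b,b,b,1-4b)\text{ with }0<b<1/4\text{ is a limit of values of }Q.\tag{4.10}$$

*Step 4. The frequencies.* Given $\nu$, put

$$\bar\nu=\tfrac14(\nu_0+\nu_1+\nu_2+\nu_3),\qquad \nu^*=(\bar\nu,\bar\nu,\bar\nu,\bar\nu,\nu_4),\qquad L^*=\sum_j\nu_j\log\nu_j^*=\sum_j\nu_j^*\log\nu_j^*.$$

By (4.10), $\sup L\ge L^*$. Suppose that $\nu_j>\bar\nu$ for $j=1,2,3$. Under the second alternative in (4.9),

$$L(\lambda)=\sum_{j=0}^4\nu_j^*\log Q_j+\sum_{j=1}^3(\nu_j-\bar\nu)\log\frac{Q_j}{Q_0}<L^*,$$

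because the first sum is at most $L^*$ and the second is negative.

Under the first alternative, $Q$ is bounded away from the uniform vector. Pinsker's inequality gives

$$L(\lambda)\le\sum_j\nu_j\log\nu_j-\tfrac12\Big(\sum_j|Q_j-\nu_j|\Big)^2.$$

As $\nu$ tends to the uniform vector, $\sum_j\nu_j\log\nu_j-L^*\to0$. So if $\nu$ is close enough to uniform, then $L(\lambda)<L^*$ for all these $\lambda$ as well.

The two requirements on $\nu$ hold on a nonempty open subset of $\Delta^4$. On that set $L(\lambda)<L^*\le\sup L$ for every $\lambda$, which proves (2). □

Proposition 3 and the theorem of Čadek et al. give the main result.

**Corollary 3.** No algorithm decides whether five given polytopes in $\mathbf R^{11}$ with rational vertices are safe, and none decides whether they are saturated. This remains true if only rational features and rational frequencies are admitted. □

The obstruction also applies to conditions that are only meant to be sufficient. By a *rational counterexample* we mean a realization with rational features, together with a rational $\nu$, for which $L$ has no maximum.

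**Corollary 4.** Consider tuples of five polytopes in $\mathbf R^{11}$ with rational vertices.

(1) If an algorithm accepts only safe tuples, then there are infinitely many saturated tuples that it does not accept. The algorithm need not halt on every input.

(2) Among tuples which have a rational counterexample, the bit length of the smallest one is not bounded by any computable function of the tuple.

*Proof.* Suppose the features and $\nu$ are rational, with common denominator $D$. Then $e^{DL}$ is a rational function, with rational coefficients, of the positive variables $e^{\lambda_i/D}$. Whether it attains its maximum is a first order sentence about the real field, which is decidable by Tarski's theorem [10]. So rational counterexamples can be recognized.

Suppose an algorithm as in (1) missed only finitely many saturated tuples. Modify it to accept these too. On the input (4.1), run it in parallel with a search for a rational counterexample. By Proposition 3, exactly one of the two succeeds, and the outcome decides whether $\varphi$ extends. This is impossible. A computable bound as in (2) would make the search finite, with the same consequence. □

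**Remark.** The results of this section use the freedom, present in [4], to place feature vectors anywhere in the hulls. A common rescaling of the features does not affect existence, so the results also apply to integer features whose hulls are known up to a common scale. They do not cover features restricted to the integer points of fixed polytopes.

**Remark.** For two sentences, safety is decidable: the pair is unsafe exactly when one hull is contained in the other and meets its relative boundary.

Indeed, if neither hull contains the other, then $h_1-h_0$ takes both signs, and Proposition 1 applies. If $C_0$ lies in the relative interior of $C_1$, then either $C_1$ is a point and $L$ is constant, or Chi's condition holds within the affine hull of $C_1$.

It remains to treat the case where $C_0\subset C_1$ meets a proper face of $C_1$. List the vertices of each hull, and let $Z_j'$ be the part of $Z_j$ whose exponents lie on that face. Then $c=\inf Z_1'/Z_0'>0$. Add to the list for $C_1$ more than $c$ copies of each vertex of $C_0$ off the face. Now $Z_1/Z_0>c$ everywhere, and moving to infinity in a direction that exposes the face shows that the infimum is $c$. So $L$ has no maximum when $\nu_1/\nu_0<c$.

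We leave open whether safety is decidable for three or four sentences, and whether the number of features can be reduced below eleven.
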